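\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}

\title{\LARGE \bf
Distributed Linear Quadratic Control on Directed Networks:\\
The Price of One-Way Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much linear quadratic performance is lost when control inputs must be computed locally. The agents are single integrators on a fixed strongly connected directed graph, and they hear from their neighbors once per sampling period. The cost penalizes control energy and deviation from the neighborhood average. Let $\chi$ bound the ratio of the largest to the smallest entry of the left Perron vector of the averaging matrix. We prove that the best worst-case ratio of local cost to centralized optimal cost, over networks of all sizes and all initial states, tends to exactly $1+\chi$ as the sampling period tends to zero. For doubly stochastic averaging the limit is $2$. The upper bound is achieved by an explicit linear protocol that uses no global information, not even $\chi$. The lower bound holds also for nonlinear protocols that know the graph and send unlimited messages. At every sampling period the two bounds agree up to an absolute constant. Finally, for identical stabilizable linear agents with positive definite weights, we show that a ratio independent of network size is achievable if and only if the uncontrolled agent is Lyapunov stable.
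\end{abstract}

\section{Introduction}\label{sec_intro}

In distributed linear quadratic (LQ) control, a group of agents has to reach consensus while keeping a common quadratic cost small, although each agent hears only from its neighbors. The optimal control law depends on the whole network. An agent that sees only its own neighborhood can neither compute nor implement it.

Jiao, Trentelman and Camlibel \cite{JTC} proposed to let every agent design its own control law. They considered single integrators on an undirected graph, with a cost that penalizes control energy and the distance of each agent from its neighborhood average. In their protocol each agent tracks the latest sample of this average. They proved that consensus is reached, but gave no bound on the resulting cost. This leaves open how close to the global optimum local computation can come.

We answer this question for the cost functional of \cite{JTC} on strongly connected \emph{directed} networks. On such networks an agent may cause a cost that it does not observe, since it need not hear from those who listen to it. We show that the resulting worst-case loss cannot be removed by faster sampling, and that it is governed by one number, the \emph{imbalance} $\chi$. This is the ratio of the largest to the smallest entry of the left Perron vector of the averaging matrix. The size, diameter and spectral gap of the network do not otherwise enter.

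Optimal diffusive gains for single integrators were found in \cite{CaoRen}. On directed graphs, inverse optimal protocols were constructed in \cite{Movric}, and the quadratic performance of given consensus laws was analyzed in \cite{Oral,Yonaiyama}. Closest to our question are the results on near-optimality of local controllers in \cite{Shin,ZhangLiLi,ZhouMatias}, which rest on spatial decay of the centralized solution. The size-independent bounds of \cite{Shin,ZhouMatias} use two-way communication and assume detectability uniformly in the network size. The latter fails for consensus costs, which hardly penalize slowly varying disagreement.

We measure performance by a competitive ratio, as was done for control design with limited model information in \cite{Langbort,Farokhi}. Our information constraint is a graph version of the finite propagation speed studied in \cite{Bamieh}. Time-varying polynomial consensus iterations are used on undirected graphs in \cite{Berthier}. The imbalance appears in decentralized optimization under the name equilibrium skewness \cite{Liang}.

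Let $q$ and $r$ be the state and input weights, $T$ the sampling period, and $h=T\sqrt{q/r}$. Our contributions are the following.
\begin{enumerate}
\item For single integrators we construct a protocol whose coefficients depend only on $q$, $r$ and $T$. On every network and for every initial state, its cost is at most $(1+\chi)(1+10\sqrt h)^2$ times the centralized optimum. It can be run from the same sampled averages as the protocol of \cite{JTC}.
\item We prove that no local protocol, linear or not, has a ratio below $(1+\chi)\pi/(2\arctan(1/h))$ on all networks of imbalance at most $\chi$. The optimal ratio therefore tends to $1+\chi$ as $T\to0$.
\item We extend the upper bound to private weights $q_i,r_i$, given a common bound on $q_i/r_i$. We also give a protocol with a larger, but still size-independent, ratio in which an agent remembers only its initial state and the time.
\item For identical stabilizable linear agents and positive definite weights, we show that a size-independent ratio is achievable if and only if all uncontrolled trajectories of an agent are bounded.
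\end{enumerate}
For comparison, on a directed cycle with $N$ agents the protocol of \cite{JTC} loses a factor of at least order $N$. So does every diffusive law, even if its gain is tuned to the graph and the initial state.

Section \ref{sec_problem} states the problem, and Section \ref{sec_central} relates the centralized optimum to a resolvent. Section \ref{sec_average} finds a trajectory with ratio $1+\chi$, which Section \ref{sec_protocol} turns into a sampled protocol. Section \ref{sec_lower} proves the lower bound and the main theorem. General linear agents are treated in Section \ref{sec_general}. Section \ref{sec_example} works out an example, and Section \ref{sec_conclusion} concludes.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $c_+=\max(c,0)$.

A \emph{network} is an irreducible nonnegative matrix $G\in\mathbb R^{N\times N}$ with unit row sums and positive diagonal. Agent $j\ne i$ is a \emph{neighbor} of agent $i$ if $G_{ij}>0$. In that case $i$ receives information from $j$. Irreducibility means that this directed graph is strongly connected. We put $M=I-G$.

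By the Perron--Frobenius theorem, $\ker M$ is spanned by $\mathbf 1$, and there is a unique $\mu$ with $\mu^\top G=\mu^\top$ and $\min_i\mu_i=1$. Moreover, $G^nM$ and $e^{-tM}M$ decay exponentially. The \emph{imbalance} of $G$ is $\chi(G)=\max_i\mu_i$. It equals $1$ exactly when $G$ is doubly stochastic. With $\|v\|_\mu^2=\sum_i\mu_iv_i^2$ we have
\begin{equation}\label{norms}
\|v\|^2\le\|v\|_\mu^2\le\chi(G)\|v\|^2,\quad \|Gv\|_\mu\le\|v\|_\mu .
\end{equation}
The last inequality follows from $(Gv)_i^2\le\sum_jG_{ij}v_j^2$.

\section{Local Protocols and Their Competitive Ratio}\label{sec_problem}

Consider the agents
\begin{equation}\label{agents}
\dot x_i(t)=u_i(t),\quad x_i(0)=x_{i0},\quad i=1,\ldots,N,
\end{equation}
their neighborhood averages $a=Gx$, and the cost functional
\begin{equation}\label{cost}
J(x_0,u)=\sum_{i=1}^N\int_0^\infty q(x_i-a_i)^2+ru_i^2\,dt
\end{equation}
with $q,r>0$. The choice made in \cite{JTC} is
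\begin{equation}\label{uniform}
a_i=\frac1{d_i+1}\Big(x_i+\sum_{j\in\mathcal N_i}x_j\Big),
\end{equation}
where $\mathcal N_i$ is the set of the $d_i$ neighbors of $i$. If the graph is undirected, or more generally if in-degree and out-degree agree at every node, then \eqref{uniform} gives $\mu_i$ proportional to $d_i+1$. In that case $\chi(G)=(d_{\max}+1)/(d_{\min}+1)$.

Our benchmark is the infimum $J^*(x_0)$ of \eqref{cost} over \emph{all} inputs. It is at most the optimum over diffusive laws considered in \cite{CaoRen,JTC}.

Communication takes place at the times $0,T,2T,\ldots$, and information crosses one edge at each of them.

\begin{defn}\label{def_local}
A \emph{local protocol} assigns a locally square integrable input to every pair $(G,x_0)$ in such a way that, for all $i$ and $k\ge1$, the restriction of $u_i$ to $[0,kT)$ depends only on $G$ and on those $x_{j0}$ for which $(G^k)_{ij}>0$.
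\end{defn}

The definition allows nonlinear and time-varying laws, unlimited memory and messages, and knowledge of the graph. Our lower bound holds in this generality. In the protocols that we construct, agent $i$ uses only its own row of $G$.

\begin{defn}
A local protocol has \emph{ratio $\rho$ at imbalance $\chi$} if $J(x_0,u)\le\rho J^*(x_0)$ for all $N$, all networks $G$ with $\chi(G)\le\chi$, and all $x_0$. The infimum of the achievable ratios is denoted by $\rho(\chi,h)$, where $h=T\sqrt{q/r}$.
\end{defn}

The notation is justified by the change of time $t\mapsto t\sqrt{q/r}$. It turns the sampling period into $h$, and the cost into $\sqrt{qr}$ times
\[
\mathcal J(x):=\int_0^\infty\|Mx\|^2+\|\dot x\|^2\,dt .
\]
In all lemmas and proofs concerning \eqref{agents} we therefore take $q=r=1$ and $T=h$. Note that $\sqrt{\mathcal J}$ is a seminorm.

Two simple facts will be used. First, finite cost implies consensus. Indeed, $Mx$ and its derivative are then square integrable, so $Mx(t)\to0$ and hence $x_i(t)-x_j(t)\to0$. The second fact is the following.

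\begin{lem}\label{lem_idle}
Let a local protocol have finite ratio at imbalance $\chi$, and let $\chi(G)\le\chi$. If $x_{j0}=x_{i0}$ whenever $(G^k)_{ij}>0$, then $u_i=0$ almost everywhere on $[0,kT)$.
\end{lem}
\begin{proof}
On this interval agent $i$ acts as it would if all agents started at $x_{i0}$. For that initial state $J^*=0$, so the input must vanish.
\end{proof}

\section{The Centralized Optimal Cost}\label{sec_central}

In this section and the next two, $G$ and $x_0$ are fixed, and we abbreviate $\chi=\chi(G)$ and $J^*=J^*(x_0)$. For $s>0$ define
\[
K(s)=\min_{v\in\mathbb R^N}\big(\|x_0-v\|^2+s^{-2}\|Mv\|^2\big).
\]

\begin{lem}\label{lem_K}
We have
\[
J^*=x_0^\top(M^\top M)^{1/2}x_0=\frac2\pi\int_0^\infty K(s)\,ds .
\]
\end{lem}
\begin{proof}
All three expressions decouple in an orthonormal eigenbasis of $M^\top M$. Take an eigenvalue $\lambda^2$ with $\lambda\ge0$, and let $\xi$ be the corresponding coordinate of $x_0$. The scalar LQ problem has optimal cost $\lambda\xi^2$. The contribution to $K(s)$ is $\xi^2\lambda^2/(s^2+\lambda^2)$, whose integral is $\pi\lambda\xi^2/2$.
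\end{proof}

The optimal feedback $u=-(M^\top M)^{1/2}x$ involves $M^\top$, and so sends information against the direction of the edges. We will compare $J^*$ with a quantity built from $M$ alone. Put $\psi(s)=(sI+M)^{-1}Mx_0$ and
\[
E=\frac2\pi\int_0^\infty\!\|\psi(s)\|^2ds,\quad
E_\mu=\frac2\pi\int_0^\infty\!\|\psi(s)\|_\mu^2\,ds .
\]
That such quantities are equivalent to $J^*$ up to constants is classical in interpolation theory \cite{Lunardi}; see also \cite{Kato} for accretive operators. Here we need the precise constant.

\begin{lem}\label{lem_resolvent}
We have $2E\le(1+\chi)J^*$ and $E_\mu\le\chi J^*$.
\end{lem}
\begin{proof}
By \eqref{norms}, $\langle v,Mv\rangle_\mu\ge0$ for all $v$. Hence $sI+M$ is invertible, and $C=(sI-M)(sI+M)^{-1}$ satisfies $\|Cv\|_\mu\le\|v\|_\mu$. In particular $\|Cv\|\le\sqrt\chi\|v\|$.

Let $v$ attain $K(s)$, and put $e=x_0-v$ and $f=Mv/s$. Then $Mx_0=Me+sf$. Since $(sI+M)^{-1}M=(I-C)/2$ and $s(sI+M)^{-1}=(I+C)/2$, we obtain
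\[
2\psi(s)=(f+e)+C(f-e).
\]
The parallelogram law gives $\|f+e\|^2+\|f-e\|^2=2K(s)$. By the Cauchy--Schwarz inequality,
\begin{align*}
4\|\psi(s)\|^2&\le\big(\|f+e\|+\sqrt\chi\|f-e\|\big)^2\\
&\le2(1+\chi)K(s),\\
4\|\psi(s)\|_\mu^2&\le\chi\big(\|f+e\|+\|f-e\|\big)^2\le4\chi K(s).
\end{align*}
Now integrate over $s$ and apply Lemma \ref{lem_K}.
\end{proof}

\section{Averaging over All Gains}\label{sec_average}

The diffusive law $u=-gMx$ produces the trajectory $e^{-gtM}x_0$. As Section \ref{sec_example} will show, it can happen that every gain $g$ is bad. A fixed average of these trajectories, however, is always good. Define
\begin{equation}\label{xbar}
\bar x(t)=\frac2\pi\int_0^\infty e^{-gtM}x_0\,\frac{dg}{1+g^2}.
\end{equation}
This function is continuous, and $\bar x(0)=x_0$.

\begin{lem}\label{lem_average}
We have
\[
\int_0^\infty\|\dot{\bar x}\|^2dt=\int_0^\infty\|M\bar x\|^2dt=E,
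\]
and the same holds with $\|\cdot\|_\mu$ and $E_\mu$. Consequently $\mathcal J(\bar x)\le(1+\chi)J^*$.
\end{lem}
\begin{proof}
Let $\eta(\alpha)=e^{-\alpha M}Mx_0$. This function decays exponentially, and its Laplace transform is $\psi$. For $t>0$, the substitution $\alpha=gt$ gives
\begin{align}
\dot{\bar x}(t)&=-\frac2\pi\int_0^\infty\frac{\alpha\,\eta(\alpha)}{t^2+\alpha^2}\,d\alpha,\label{xbardot}\\
M\bar x(t)&=\frac2\pi\int_0^\infty\frac{t\,\eta(\alpha)}{t^2+\alpha^2}\,d\alpha.\nonumber
\end{align}
For $\alpha,\alpha'>0$, both
\[
\frac{\alpha\alpha'}{(t^2+\alpha^2)(t^2+\alpha'^2)}\quad\text{and}\quad
\frac{t^2}{(t^2+\alpha^2)(t^2+\alpha'^2)}
\]
have integral $\pi/(2(\alpha+\alpha'))$ over $t>0$. So, for any inner product, both integrals in the statement equal
\[
\frac2\pi\int_0^\infty\!\!\int_0^\infty
\frac{\langle\eta(\alpha),\eta(\alpha')\rangle}{\alpha+\alpha'}\,d\alpha\,d\alpha',
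\]
which converges absolutely. Inserting $1/(\alpha+\alpha')=\int_0^\infty e^{-s(\alpha+\alpha')}ds$ proves the identities. The last claim follows from Lemma \ref{lem_resolvent}.
\end{proof}

The trajectory $\bar x$ respects the direction of the edges, but it uses distant information at once. To see how much, put $y_n=G^nMx_0$, $p_n(\alpha)=e^{-\alpha}\alpha^n/n!$, and
\begin{equation}\label{sigma}
\sigma_n(t)=\frac2\pi\int_0^\infty\arctan(t/\alpha)\,p_n(\alpha)\,d\alpha
\end{equation}
for $n\ge0$. Since $\eta(\alpha)=\sum_np_n(\alpha)y_n$, integrating \eqref{xbardot} yields
\begin{equation}\label{series}
\bar x(t)=x_0-\sum_{n\ge0}\sigma_n(t)y_n .
\end{equation}
The $y_n$ decay geometrically, so this series and those below converge absolutely. The next two lemmas describe its coefficients and its tails.

\begin{lem}\label{lem_sigma}
For $t>0$, $\sigma_n(t)$ is strictly increasing in $t$ and strictly decreasing in $n$. For all $h>0$ and $n\ge0$,
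\begin{equation}\label{crossing}
\sigma_n(nh)\le\tfrac2\pi\arctan h<\sigma_n((n+1)h).
\end{equation}
\end{lem}
\begin{proof}
Monotonicity in $t$ is clear. For $n\ge1$ we have $p_n'=p_{n-1}-p_n$ and $p_n(0)=0$. Integration by parts gives
\begin{equation}\label{diff}
\sigma_{n-1}(t)-\sigma_n(t)=\frac2\pi\int_0^\infty\frac{t\,p_n(\alpha)}{t^2+\alpha^2}\,d\alpha>0 .
\end{equation}
Under the probability density $p_n$, the mean of $\alpha$ is $n+1$, and for $n\ge1$ the mean of $1/\alpha$ is $1/n$. The function $\arctan(t/\alpha)$ is strictly convex in $\alpha$ and concave in $1/\alpha$. Hence \eqref{crossing} follows from Jensen's inequality and $\sigma_0(0)=0$.
\end{proof}

For $m\ge1$ and $t>0$ define
\begin{align*}
U_m(t)&=\sum_{n\ge m}\dot\sigma_n(t)y_n,\\
V_m(t)&=\sum_{n\ge m}\big(\sigma_{n-1}(t)-\sigma_n(t)\big)y_n,\\
b_m&=\frac2\pi\int_0^\infty(1+s)^{-m}\|\psi(s)\|_\mu\,ds .
\end{align*}
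The sequence $b_m$ is nonincreasing.

\begin{lem}\label{lem_tail}
We have $\|U_m(t)\|_\mu\le b_m$ and $\|V_m(t)\|_\mu\le b_m$. Moreover,
\[
\sum_{m\ge1}b_m^2\le2E_\mu,\quad b_1^2\le\tfrac2\pi E_\mu,\quad\|y_0\|_\mu^2\le\pi E_\mu .
\]
\end{lem}
\begin{proof}
The functions $\alpha/(t^2+\alpha^2)$ and $t/(t^2+\alpha^2)$ are the integrals over $s>0$ of $e^{-\alpha s}\cos st$ and $e^{-\alpha s}\sin st$. Also $\int_0^\infty e^{-\alpha s}p_n(\alpha)d\alpha=(1+s)^{-n-1}$. For $n\ge1$, equations \eqref{sigma} and \eqref{diff} therefore give
\begin{align*}
\dot\sigma_n(t)&=\frac2\pi\int_0^\infty\frac{\cos st}{(1+s)^{n+1}}\,ds,\\
\sigma_{n-1}(t)-\sigma_n(t)&=\frac2\pi\int_0^\infty\frac{\sin st}{(1+s)^{n+1}}\,ds .
\end{align*}
Since $sI+M=(1+s)I-G$, we have
\[
\sum_{n\ge m}(1+s)^{-n-1}y_n=(1+s)^{-m}G^m\psi(s).
\]
Together with \eqref{norms}, this proves the bounds on $U_m$ and $V_m$.

The functions $(1+s)^{-m}$, $m\ge1$, have Gram matrix $[1/(m+n-1)]$ in $L^2(0,\infty)$. This is the Hilbert matrix, whose norm on $\ell^2$ is $\pi$ \cite{Choi}. Thus $\sum b_m^2\le(4/\pi)\int\|\psi\|_\mu^2=2E_\mu$. The bound on $b_1$ is the Cauchy--Schwarz inequality. Finally, $y_0=(sI+M)\psi(s)$ implies $\|\psi(s)\|_\mu\ge\|y_0\|_\mu/(s+2)$. Squaring and integrating gives the last bound.
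\end{proof}

\section{The Sampled Protocol}\label{sec_protocol}

By \eqref{crossing}, each coefficient $\sigma_n$ stays at or below one common level until $y_n$ becomes available. We subtract this level and renormalize. Let $\bar h=\min(h,1)$ and
\begin{equation}\label{coeff}
\beta=\frac2\pi\arctan\bar h,\quad
c_{k,n}=\frac{(\sigma_n(k\bar h)-\beta)_+}{1-\beta}.
\end{equation}
By Lemma \ref{lem_sigma}, $c_{k,n}>0$ if and only if $n<k$.

At time $0$, agent $i$ computes $y_{0,i}=x_{i0}-a_i(0)$. At time $kT$, $k\ge1$, it receives one number $y_{k-1,j}$ from each neighbor and computes $y_{k,i}=\sum_jG_{ij}y_{k-1,j}$. On $[kT,(k+1)T)$, $k\ge0$, it applies the constant input
\begin{equation}\label{protocol}
u_i(t)=-\frac1T\sum_{n=0}^k(c_{k+1,n}-c_{k,n})\,y_{n,i}.
\end{equation}
This is a local protocol, and its coefficients do not depend on the network. The trajectory is piecewise linear, with
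\begin{equation}\label{samples}
x(kT)=x_0-\sum_{n<k}c_{k,n}y_n .
\end{equation}

\begin{rem}
With exact measurements, no messages are needed beyond the sampled averages used in \cite{JTC}. By \eqref{samples},
\[
x_i(kT)-a_i(kT)=y_{0,i}-\sum_{n<k}c_{k,n}(y_{n,i}-y_{n+1,i}).
\]
Since $c_{k,k-1}>0$, agent $i$ can solve this equation for $y_{k,i}$.
\end{rem}

\begin{thm}\label{thm_upper}
Consider the agents \eqref{agents} with cost \eqref{cost}, and let $T>0$. For every network $G$ and every $x_0$, the protocol \eqref{protocol} achieves consensus and satisfies
\[
J(x_0,u)\le(1+\chi(G))\,(1+10\sqrt h)^2J^*(x_0).
\]
\end{thm}
\begin{proof}
Suppose first that $h\le1$, so that $\beta\le\min(1/2,2h/\pi)$. Let $\Pi$ denote piecewise linear interpolation at the times $kh$, and set
\[
w(t)=\beta x_0-\sum_{n\ge0}\min(\sigma_n(t),\beta)\,y_n,\quad w_k=w(kh).
\]
By \eqref{series}, \eqref{coeff} and \eqref{samples},
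\begin{equation}\label{split}
(1-\beta)x=\Pi\bar x-\Pi w .
\end{equation}
We bound the two terms separately.

On each sampling interval, the derivative of $\Pi\bar x$ is the mean of $\dot{\bar x}$. Hence, in either norm, the derivatives of $\Pi\bar x$ and of $\bar x-\Pi\bar x$ have $L^2$ norm at most that of $\dot{\bar x}$. The function $\bar x-\Pi\bar x$ vanishes at the sampling times. Wirtinger's inequality and Lemma \ref{lem_average} thus give $\int\|\bar x-\Pi\bar x\|_\mu^2\le(h/\pi)^2E_\mu$. Since $\|Mv\|\le2\|v\|_\mu$, it follows that
\begin{equation}\label{first}
\sqrt{\mathcal J(\Pi\bar x)}\le\sqrt{2E}+\frac{2h}\pi\sqrt{E_\mu}.
\end{equation}

Next let $k\ge1$. By Lemma \ref{lem_sigma}, for $t\ge kh$ the indices with $\sigma_n(t)<\beta$ form a set $\{n\ge m\}$, where $m=m(t)\ge k$. So $\dot w(t)=-U_{m(t)}(t)$ for almost all such $t$, and Lemma \ref{lem_tail} gives
\[
\|w_{k+1}-w_k\|_\mu\le hb_k .
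\]
Using $My_n=y_n-y_{n+1}$ and summing by parts, we find
\[
Mw_k=(\beta-\sigma_k(kh))\,y_k+V_{k+1}(kh).
\]
Because $\sigma_k(kh)\le\beta<\sigma_{k-1}(kh)$, this is a convex combination of $V_k(kh)$ and $V_{k+1}(kh)$. Hence $\|Mw_k\|_\mu\le b_k$.

For $k=0$ we have $Mw_0=\beta y_0$ and $w_1-w_0=-\beta y_0-\int_0^hU_1\,dt$. By Lemma \ref{lem_tail}, $\|Mw_0\|_\mu^2\le E_\mu$ and
\[
\|w_1-w_0\|_\mu\le\frac{2+\sqrt2}{\sqrt\pi}\,h\sqrt{E_\mu}\le2h\sqrt{E_\mu}.
\]
By convexity of the squared norm,
\begin{align}
\mathcal J(\Pi w)&\le\sum_{k\ge0}\Big(h\|Mw_k\|^2+\frac{\|w_{k+1}-w_k\|^2}h\Big)\label{pl}\\
&\le h(1+2)E_\mu+h(4+2)E_\mu=9hE_\mu.\nonumber
\end{align}

Combining this with \eqref{split}, \eqref{first} and Lemma \ref{lem_resolvent}, we obtain
\[
\sqrt{\mathcal J(x)}\le\frac{1+3\sqrt h+2h/\pi}{1-\beta}\sqrt{(1+\chi)J^*}.
\]
Since $1/(1-\beta)\le1+2\beta$, the fraction is at most $(1+3.7\sqrt h)(1+1.3h)\le1+10\sqrt h$. At $h=1$ it equals $8+4/\pi<10$.

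If $h>1$, the trajectory is the one for $h=1$, slowed down by the factor $h$. This multiplies $\mathcal J$ by at most $h$, so $\mathcal J(x)\le100h(1+\chi)J^*$. In both cases the cost is finite, so consensus is reached.
\end{proof}

The agents need not share the same weights.

\begin{cor}
Replace $q,r$ in the $i$-th term of \eqref{cost} by $q_i,r_i>0$, known only to agent $i$. Let $g_i=\sqrt{q_i/r_i}$, and suppose that the agents know a common bound $\bar g\ge\max_ig_i$. Run \eqref{protocol} with $h=T\bar g$, with $M$ replaced by $\tilde M={\rm diag}(g_i/\bar g)M$ and $G$ by $I-\tilde M$. Then Theorem \ref{thm_upper} holds with $\chi(G)$ replaced by the ratio of the largest to the smallest of the numbers $\mu_i/\sqrt{q_ir_i}$.
\end{cor}
\begin{proof}
The matrix $I-\tilde M$ is a network with left Perron vector $(\mu_i/g_i)$. With $\|v\|_r^2=\sum_ir_iv_i^2$, the cost is $\int\bar g^2\|\tilde Mx\|_r^2+\|u\|_r^2\,dt$. After scaling the Perron vector, \eqref{norms} holds for $\|\cdot\|_r$ with the stated ratio. The preceding proofs use only that $\|\cdot\|$ comes from an inner product and satisfies \eqref{norms}, provided $M^\top$ is read as the adjoint.
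\end{proof}

The memory used by \eqref{protocol} grows with time. At the expense of the constant, this can be avoided by Halpern's anchored iteration \cite{Halpern}.

\begin{prop}\label{prop_anchor}
On $[kT,(k+1)T)$, let each agent move with constant velocity to
\[
x_i((k+1)T)=\frac{x_{i0}+(k+1)\,a_i(kT)}{k+2}.
\]
Then $J(x_0,u)\le5\pi\chi(G)(h+1/h)J^*(x_0)$ for every network and every $x_0$.
\end{prop}
\begin{proof}
Let $\Delta_m=(I-G^m)x_0$. For every $v$,
\[
\Delta_m=(I-G^m)(x_0-v)+\sum_{n<m}G^nMv .
\]
Hence $\|\Delta_m\|_\mu\le\sqrt\chi\,(2\|x_0-v\|+m\|Mv\|)$, and so $\|\Delta_m\|_\mu^2\le5\chi K(1/m)$. Put $m=k+1$. By induction, $x(kT)=m^{-1}\sum_{n<m}G^nx_0$. Thus $Mx(kT)=\Delta_m/m$ and
\[
x((k+1)T)-x(kT)=\frac{-1}{m(m+1)}\sum_{n<m}G^n\Delta_{m-n}.
\]
Since $K$ is nonincreasing, both vectors have squared norm at most $5\chi K(1/m)/m^2$. For the same reason, $\sum_mK(1/m)/m^2\le2\int_0^1K\le\pi J^*$. The estimate \eqref{pl}, applied to $x$, completes the proof.
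\end{proof}

\section{Optimality Analysis}\label{sec_lower}

We now show that the factor $1+\chi$ cannot be improved. The construction places a thin chain of agents upstream of a chain that is about $\chi$ times as thick, and starts the two chains at different values. A central controller moves mainly the thin chain, which is cheaper. Under a local protocol the thin chain does not notice the disagreement, and the thick chain has to do all the work.

Fix a rational number $\kappa=\ell_2/\ell_1\ge1$, a multiple $d\ge2$ of $\ell_1\ell_2$, and a large integer $n$. Arrange the agents in layers $j=-2n+1,\ldots,2n$, read modulo $4n$. Layer $j$ has $\nu_j$ agents, where $\nu_j=\ell_1d$ for $j\le0$ and $\nu_j=\ell_2d$ for $j\ge1$. Agent $i\in\{0,\ldots,\nu_j-1\}$ of layer $j$ has as its neighbors the $d$ agents
\[
id,\ id+1,\ \ldots,\ id+d-1\pmod{\nu_{j-1}}
\]
of layer $j-1$. Let $G_n$ be the averaging matrix \eqref{uniform} of this graph.

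Since $\nu_{j-1}$ divides $d\nu_j$, each agent of layer $j-1$ is heard by exactly $d\nu_j/\nu_{j-1}$ agents. Also, the neighbors of $m$ cyclically consecutive agents of layer $j$ are $\min(md,\nu_{j-1})$ cyclically consecutive agents. Iterating this from any one agent, we reach a full layer and then all layers, so the graph is strongly connected. The vector with entries $1/\nu_j$ on layer $j$ is a left Perron vector, because
\[
\frac1{d+1}\Big(\frac1{\nu_{j-1}}+\frac{d\nu_j}{\nu_{j-1}}\cdot\frac1{\nu_j}\Big)=\frac1{\nu_{j-1}}.
\]
Therefore $\chi(G_n)=\kappa$.

Put $\gamma=d/(d+1)$ and use the time $\tau=\gamma t$, in which the sampling period is $\gamma h$. Primes denote derivatives in $\tau$. Let $\xi_j(\tau)$ be the mean of $x$ over layer $j$. The mean of $Mx$ over that layer is $\gamma(\xi_j-\xi_{j-1})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{reduce}
\mathcal J(x)\ge\gamma\ell_1d\;\mathcal D(\xi),
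\end{equation}
with equality if $x$ is constant on each layer. Here
\[
\mathcal D(\xi)=\sum_j\omega_j\int_0^\infty(\xi_j-\xi_{j-1})^2+(\xi_j')^2\,d\tau,
\]
with $\omega_j=1$ for $j\le0$ and $\omega_j=\kappa$ for $j\ge1$.

As initial state $x_0$, give all agents of layer $j$ the value $\min(1,2-|j|/n)$ if $j\le0$, and the value $0$ if $j\ge1$. In the next two lemmas $n\to\infty$, while $\kappa$, $d$ and $h$ are fixed.

\begin{lem}\label{lem_cheap}
For this network and initial state,
\[
\frac{J^*(x_0)}{\gamma\ell_1d}\le\Big(\frac{2\kappa}{\pi(1+\kappa)}+o(1)\Big)\log n .
\]
\end{lem}
\begin{proof}
For $j\ge1$ let $\theta_j(\tau)=\frac2\pi\arctan(\tau/j)$. Since $0\le\theta_j-\theta_{j+1}\le\frac2\pi\tau/(j^2+\tau^2)$, we have
\[
\int_0^\infty(\theta_j')^2d\tau=\frac1{\pi j},\quad
\int_0^\infty(\theta_j-\theta_{j+1})^2d\tau\le\frac1{\pi j}.
\]
For $1\le j\le2n$ define
\[
\Theta_j=\frac{\theta_j}{1+\kappa},\quad
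\Theta_{1-j}=1-\frac{\kappa\,\theta_j}{1+\kappa}.
\]
The difference $\Theta_0-\Theta_1=1-\theta_1$ is square integrable. If we omit the difference between layers $-2n+1$ and $2n$, the terms of $\mathcal D(\Theta)$ therefore sum to at most
\[
\frac{\kappa+\kappa^2}{(1+\kappa)^2}\sum_{j=1}^{2n}\frac2{\pi j}+O(1)
=\frac{2\kappa\log n}{\pi(1+\kappa)}+O(1).
\]

Now let $\zeta_j(\tau)=\min(1,2-|j|/n)(1-\tau/n)_+$, and move all agents of layer $j$ along $\xi_j=\zeta_j\Theta_j$. This trajectory starts at $x_0$, and
\begin{align*}
\xi_j-\xi_{j-1}&=\zeta_{j-1}(\Theta_j-\Theta_{j-1})+\Theta_j(\zeta_j-\zeta_{j-1}),\\
\xi_j'&=\zeta_j\Theta_j'+\Theta_j\zeta_j' .
\end{align*}
Both $\zeta$ and $\Theta$ take values in $[0,1]$, and the omitted difference is multiplied by $\zeta_{2n}=0$. The last term in each line is at most $1/n$ in absolute value and vanishes for $\tau>n$. As there are $4n$ layers, the squares of these terms have total integral $O(1)$. The claim follows from the triangle inequality and the case of equality in \eqref{reduce}.
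\end{proof}

The proof of the next lemma tests the trajectory against a flow, as in Thomson's principle for electrical networks \cite{Doyle}.

\begin{lem}\label{lem_expensive}
For the same network and initial state, every local protocol with finite ratio at imbalance $\kappa$ satisfies
\[
\frac{J(x_0,u)}{\gamma\ell_1d}\ge\Big(\frac\kappa{\varphi}-o(1)\Big)\log n,\quad
\varphi=\arctan\frac1{\gamma h}.
\]
\end{lem}
\begin{proof}
Layers $-n,\ldots,0$ start at $1$, and layers $1,\ldots,2n$ start at $0$. By Lemma \ref{lem_idle},
\begin{equation}\label{cone}
\begin{aligned}
\xi_0(\tau)&=1&&\text{for }\tau\le n\gamma h,\\
\xi_j(\tau)&=0&&\text{for }\tau\le(j-1)\gamma h,\ j\ge1.
\end{aligned}
\end{equation}
Let $m=n\min(1,\gamma h)$, which exceeds $1$ for large $n$. Define
\begin{align*}
\Psi_j(\tau)&=\Big(\log\frac m{\sqrt{j^2+\tau^2}}\Big)_+,\quad j\ge1,\\
F(\tau)&=\sum_{1\le j<m}(\xi_{j-1}-\xi_j)\Psi_j .
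\end{align*}
Then $F(0)=\log m$ and $F(m)=0$. On $[0,m]$ we have $\xi_0'=0$, and $\Psi_j=0$ for $j\ge m$. Summation by parts gives, almost everywhere on this interval,
\[
F'=\sum_{1\le j<m}\big[(\xi_{j-1}-\xi_j)\Psi_j'+\xi_j'(\Psi_{j+1}-\Psi_j)\big].
\]
By \eqref{cone}, the $j$-th summand vanishes for $\tau<\tau_j:=(j-2)_+\gamma h$. Furthermore,
\[
|\Psi_j'|\le\frac\tau{j^2+\tau^2},\quad
|\Psi_{j+1}-\Psi_j|\le\frac{j+1/2}{j^2+\tau^2}.
\]
Integrate $F'$ over $[0,m]$ and apply the Cauchy--Schwarz inequality. Since $\omega_j=\kappa$ for $j\ge1$, we obtain
\[
(\log m)^2\le\frac{\mathcal D(\xi)}\kappa\sum_{1\le j<m}\Big(1+\frac1{2j}\Big)^2\!\int_{\tau_j}^\infty\!\frac{d\tau}{j^2+\tau^2}.
\]
The integral equals $\varphi/j+O(j^{-2})$, so the sum is $\varphi\log m+O(1)$. As $\log m=\log n+O(1)$, the claim follows from \eqref{reduce}.
\end{proof}

Together with Theorem \ref{thm_upper}, these lemmas give our main result.

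\begin{thm}\label{thm_main}
Consider the agents \eqref{agents} with cost \eqref{cost}. For all $\chi\ge1$ and $h=T\sqrt{q/r}>0$,
\[
\frac\pi{2\arctan(1/h)}\le\frac{\rho(\chi,h)}{1+\chi}\le(1+10\sqrt h)^2 .
\]
In particular,
\[
\lim_{h\to0}\rho(\chi,h)=\inf_{h>0}\rho(\chi,h)=1+\chi,
\]
and $\rho(\chi,h)$ lies between two absolute constant multiples of $(1+\chi)(1+h)$. The protocol \eqref{protocol} satisfies the upper bound for all $\chi$ at once. The lower bound holds already for networks of the form \eqref{uniform}.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm_upper}. Suppose that a local protocol has finite ratio $\rho$ at imbalance $\chi$, and choose a rational $\kappa\in[1,\chi]$. Letting $n\to\infty$ in Lemmas \ref{lem_cheap} and \ref{lem_expensive} gives
\[
\rho\ge\frac{(1+\kappa)\pi}{2\arctan(1/(\gamma h))}.
\]
Now let $d\to\infty$, so that $\gamma\to1$, and then let $\kappa\to\chi$. Only the networks $G_n$ were used. The remaining claims follow from $\pi/(2\arctan(1/h))\ge\max(1,h)$.
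\end{proof}

\begin{rem}
The worst case over networks is taken before $T\to0$. Thus the theorem concerns a sampling rate that is chosen without a bound on the network size. The loss of a factor $2$ at $\chi=1$ is due to the lack of symmetry: if $G$ is symmetric, then by Lemma \ref{lem_K} the centralized optimal feedback is itself the diffusive law $u=-\sqrt{q/r}\,Mx$.
\end{rem}

\section{General Linear Agents}\label{sec_general}

Consider now identical agents $\dot x_i=Ax_i+Bu_i$, with $a_i=\sum_jG_{ij}x_j$ and
\begin{equation}\label{cost_general}
J=\sum_{i=1}^N\int_0^\infty\!(x_i-a_i)^\top Q(x_i-a_i)+u_i^\top Ru_i\,dt .
\end{equation}
The definitions of $J^*$, of a local protocol and of its ratio are unchanged. Lemma \ref{lem_idle} remains valid with the same proof, and finite cost again implies consensus.

It is known that fixed-gain consensus laws for higher-order integrators can lose stability as the network grows \cite{Tegling}. The obstruction below applies to every local protocol.

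\begin{thm}\label{thm_general}
Let $(A,B)$ be stabilizable, $Q>0$, $R>0$, $T>0$ and $\chi\ge1$. A local protocol with finite ratio at imbalance $\chi$ for the cost \eqref{cost_general} exists if and only if $\sup_{t\ge0}\|e^{At}\|<\infty$. In that case there is one whose coefficients depend only on $A$, $B$ and $T$.
\end{thm}
\begin{proof}
Changing $Q$, $R$ or the state basis changes all costs by bounded factors. We may therefore choose any basis and take $Q$ and $R$ to be identity matrices. We let $M$ act on the agent index, and $A,B$ within each agent. Note that $\|M\|\le2\sqrt\chi$. The letter $c$ denotes positive constants that depend only on $A$, $B$, $T$ and $\chi$.

Suppose that $e^{At}$ is unbounded. By the real Jordan form, there is a real vector $\xi$ with $\|e^{At}\xi\|\ge t$ for all large $t$. Take the directed cycle on $2n$ agents with $a_j=(x_j+x_{j-1})/2$, which has imbalance $1$. Start agents $1,\ldots,n$ at $\xi$ and the others at $0$. Stabilizing each agent separately shows that $J^*\le cn$.

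Under a protocol with finite ratio, Lemma \ref{lem_idle} gives $x_n(t)=e^{At}\xi$ and $x_{2n}(t)=0$ for $t\le(n-1)T$. For these $t$,
\[
\|e^{At}\xi\|^2\le n\sum_{j=n+1}^{2n}\|x_j-x_{j-1}\|^2\le4n\|Mx\|^2 .
\]
Integrating gives $J\ge n^2/c$ for large $n$. This contradicts the finite ratio.

Conversely, suppose that $e^{At}$ is bounded. Choose a basis in which $A={\rm diag}(A_0,A_s)$, with $A_0$ skew-symmetric and $A_s$ Hurwitz. Split $x$ into $x^0,x^s$ and $B$ into $B_0,B_s$ accordingly. The pair $(A_0,B_0)$ is controllable.

We first bound $J^*$ from below. For any input, $z=e^{-A_0t}x^0$ satisfies $\dot z=e^{-A_0t}B_0u$ and $\|Mz\|=\|Mx^0\|$. Hence $\mathcal J(z)\le cJ$, where $\mathcal J$ is summed over the components of $z$. Also
\[
Mx(0)=e^{-At}Mx(t)-\int_0^te^{-As}BMu(s)\,ds .
\]
Taking squared norms and integrating over $t\in[0,1]$ gives $\|Mx(0)\|^2\le cJ$. Let $\hat z$ be the trajectory obtained by running \eqref{protocol}, with $q=r=1$, on each component of $z(0)$. Theorem \ref{thm_upper} gives $\mathcal J(\hat z)\le c\mathcal J(z)$. Taking the infimum over all inputs, we conclude that
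\begin{equation}\label{general_lower}
\mathcal J(\hat z)+\|Mx(0)\|^2\le cJ^* .
\end{equation}

The agents now compute $\hat z$ by exchanging messages, and follow it. At time $kT$, agent $i$ knows $\delta_{k,i}=\hat z_i((k+1)T)-\hat z_i(kT)$. On $[kT,(k+1)T)$ it applies
\begin{align*}
u_i(t)&=B_0^\top e^{A_0t}W_k^{-1}\delta_{k,i},\\
W_k&=\int_{kT}^{(k+1)T}e^{-A_0s}B_0B_0^\top e^{A_0s}\,ds .
\end{align*}
If the block $A_0$ is absent, it applies $u_i=0$. Each $W_k$ is orthogonally similar to $W_0>0$. Hence $z(kT)=\hat z(kT)$ for all $k$, and $\|u\|+\|z-\hat z\|\le c\|\delta_k\|$ on the $k$-th interval. Since $\sum_k\|\delta_k\|^2\le T\mathcal J(\hat z)$, we get
\[
\int_0^\infty\|Mx^0\|^2+\|u\|^2\,dt\le c\mathcal J(\hat z).
\]
Finally, $Mx^s$ is the state of the stable system $(A_s,B_s)$ with input $Mu$. Therefore
\[
\int_0^\infty\|Mx^s\|^2dt\le c\|Mx(0)\|^2+c\int_0^\infty\|u\|^2dt .
\]
With \eqref{general_lower}, these two bounds give $J\le cJ^*$.
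\end{proof}

For example, harmonic oscillators admit a size-independent ratio. Double integrators do not, at any sampling period, even on directed cycles.

\section{Example}\label{sec_example}

Take $N\ge3$ single integrators on a directed cycle, with $a_j=(x_j+x_{j-1})/2$, $q=r=1$ and $x_{j0}=\cos(2\pi j/N)$. All costs below are computed in closed form. The matrix $M$ is normal, and $M+M^\top=2M^\top M$. The initial state lies in the eigenspaces for $\sin(\pi/N)e^{\pm\mathrm i\phi}$, where $\phi=\pi/2-\pi/N$. By Lemma \ref{lem_K},
\[
J^*=\sin(\pi/N)\|x_0\|^2 .
\]

Under $u=-gMx$ with $g>0$ we have $\frac d{dt}\|x\|^2=-2g\|Mx\|^2$ and $x(t)\to0$. So $J=(1+g^2)\|x_0\|^2/(2g)$, and even the best gain has ratio $1/\sin(\pi/N)$.

The protocol of \cite{JTC} gives $x((k+1)T)=(I-\epsilon M)x(kT)$, with $\epsilon\in(0,1)$ independent of $N$. In period $k$, the quantity $\|x\|^2$ drops by $\epsilon(2-\epsilon)\|Mx(kT)\|^2$, while the control energy is at least $\epsilon^2\|Mx(kT)\|^2/T$. Its ratio is therefore at least $\epsilon N/(2\pi T)$.

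For the averaged trajectory \eqref{xbar}, Lemma \ref{lem_average} gives
\[
\frac{\mathcal J(\bar x)}{J^*}=\frac4\pi\int_0^\infty\frac{ds}{|s+e^{\mathrm i\phi}|^2}
=\frac{2-4/N}{\cos(\pi/N)} .
\]
Some values of these ratios are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
$N$ & $6$ & $100$ & $1000$\\
\hline
best diffusive gain & $2$ & $31.8$ & $318.3$\\
average over gains & $1.540$ & $1.961$ & $1.996$\\
\hline
\end{tabular}
\end{center}
By Theorem \ref{thm_upper}, the sampled protocol \eqref{protocol} has ratio at most $2(1+10\sqrt T)^2$ for every $N$ and every initial state.

\section{Conclusion}\label{sec_conclusion}

For single integrators with the neighborhood-average cost on strongly connected directed networks of imbalance at most $\chi$, the worst-case price of local computation tends to $1+\chi$ as the sampling period tends to zero. One explicit protocol, which averages diffusive trajectories over all gains, attains this limit without global information. For identical stabilizable linear agents with positive definite weights, the price is finite exactly when the agents are Lyapunov stable.

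At a fixed sampling period our bounds do not coincide. For small $h$, the relative excess over $1+\chi$ lies between constant multiples of $h$ and $\sqrt h$, and its exact value remains open. Changing graphs and noisy measurements are not covered by our results.

\end{document}
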